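# Compressive Sensing With Designed Side Information: A Short Proof of the Measurement Bounds for Gaussian and GMM Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives an elementary proof of the measurement bounds of Chen, Renna, and Rodrigues for compressive sensing with optimally captured side information. The bounds specify when the minimum mean squared error (MMSE) vanishes with the noise, if the signal is measured by a random kernel with a density and the side information by a designed kernel. We prove both their necessary and sufficient conditions for Gaussian sources and their sufficient conditions for Gaussian mixture models (GMMs) whose class subspaces are drawn independently from densities. Sufficiency follows in both cases from two dimension counts and a least-squares decoder. For mixtures, the main simplification is to leave some classes out of the design, so that the kernel is independent of them and no interaction between classes has to be computed. The Gaussian converse exhibits one unobserved direction of the source. No earlier result on compressive sensing is invoked.

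**Index Terms**—Compressive sensing, side information, kernel design, Gaussian mixture models, MMSE.

## I. INTRODUCTION

Compressive sensing recovers a signal from fewer linear measurements than its ambient dimension by exploiting its structure. A Gaussian mixture model (GMM) with low-rank covariances provides such structure, since it confines the signal to finitely many affine subspaces. Yu and Sapiro [2] studied compressive sensing under GMM priors. Renna *et al.* [3] showed that the minimum mean squared error (MMSE) vanishes with the noise once the number of random measurements exceeds every class rank.

Fewer measurements may suffice if the decoder also observes a correlated signal, called side information. Reference [4] treats the case in which both signals are measured at random. Chen, Renna, and Rodrigues [1], extending their conference paper [5], allow the side information kernel to be optimized. They obtain the exact region of measurement numbers for a Gaussian source [1, Theorem 1] and a sufficient region for a GMM with randomly drawn class subspaces [1, Theorem 3].

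Their proof, the only one known to us, conditions on the side information measurements and then applies the theorems of [3]. The mixture theorem of [3] rests in turn on a low-noise analysis of maximum *a posteriori* classification followed by Wiener filtering. The ranks of the conditional covariances are found through generalized Schur complements, and the kernel is built from generalized singular value decompositions (GSVDs). For mixtures, a further rank computation determines how the rows designed for one class act on every other class. The final bounds involve only dimensions, which prompts the question:

*Can the bounds be proved directly, by counting dimensions in the support of the source?*

We show that they can, under the hypotheses of [1] and without losing any measurement. The proof has three parts:

- A recovery lemma, common to Gaussian and GMM sources, reduces vanishing MMSE to a bound on the dimension of one subspace per class.
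- A kernel meets this bound by serving some classes with dedicated rows and ignoring the rest. Rank–nullity handles the ignored classes.
- A direct Gaussian converse gives an error floor that is uniform over all kernels and noise levels.

The tools are linear algebra, Fubini's theorem, dominated convergence, and the fact that a nonzero polynomial vanishes only on a null set.

Several ingredients come from earlier work, although we prove all that we use. (a) That one extra random measurement identifies a fixed point in a union of subspaces is known from [6, Theorem 1] and [7]. The first step of our recovery lemma is a linear instance of the probabilistic null-space argument of [8], [9]. (b) Our decoder is a least-squares version of the class-selecting decoders in [2], [3]. (c) The dedicated rows measure linear forms shared by the two signals. These are the forms that the GSVD extracts in [1], and they also underlie the common information dimension of [10]. What we add is the splitting of the classes, the direct converse, and the assembly of these ideas into a proof that needs no conditional covariance, GSVD, or misclassification estimate.

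### A. Organization

Section II sets out the model. Section III states the two theorems and explains the kernels behind them, and Section IV concludes. Appendix A proves the Gaussian theorem and two lemmas. Appendix B deduces the GMM theorem from the same lemmas.

### B. Notation

Matrices and vectors are in boldface, and subspaces and other sets are calligraphic. We write $\mathrm{Im}$, $\mathrm{Null}$, and $(\cdot)^\dagger$ for image, null space, and pseudoinverse. A vector $\mathbf v\in\mathbb R^{n_1+n_2}$ has blocks $\mathbf v_1\in\mathbb R^{n_1}$ and $\mathbf v_2\in\mathbb R^{n_2}$. For a subspace $\mathcal V$ of such vectors, $\mathcal V_j=\{\mathbf v_j:\mathbf v\in\mathcal V\}$.

## II. SYSTEM MODEL

The signal $\mathbf x_1\in\mathbb R^{n_1}$ and the side information $\mathbf x_2\in\mathbb R^{n_2}$ are observed through

$$\mathbf y_j=\boldsymbol\Phi_j\mathbf x_j+\sigma_j\mathbf e_j,\qquad j=1,2. \tag{1}$$

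Here $\boldsymbol\Phi_j\in\mathbb R^{m_j\times n_j}$ with $m_j\le n_j$, and $\mathbf e=(\mathbf e_1,\mathbf e_2)$ is standard Gaussian and independent of the source. We abbreviate (1) as $\mathbf y=\boldsymbol\Phi\mathbf x+\mathbf w$, where $\boldsymbol\Phi=\mathrm{diag}(\boldsymbol\Phi_1,\boldsymbol\Phi_2)$.

The source has finitely many classes $c$, which correspond to the label pairs $(i,k)$ of [1]. In class $c$ it has law $\mathcal N(\boldsymbol\mu^c,\boldsymbol\Sigma^c)$. Let $r^c$, $r_1^c$, and $r_2^c$ be the ranks of the covariances of $\mathbf x$, $\mathbf x_1$, and $\mathbf x_2$ in that class. Factoring $\boldsymbol\Sigma^c=\mathbf A^c(\mathbf A^c)^{\mathrm T}$ with $\mathbf A^c$ of full column rank, we may write

$$\mathbf x=\boldsymbol\mu^c+\mathbf A^c\mathbf g,\qquad \mathbf A^c=\begin{bmatrix}\mathbf A_1^c\\ \mathbf A_2^c\end{bmatrix},\qquad \mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_{r^c}). \tag{2}$$

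The class subspace $\mathcal V^c=\mathrm{Im}(\boldsymbol\Sigma^c)=\mathrm{Im}(\mathbf A^c)$ has dimension $r^c$. Its projection $\mathcal V_j^c=\mathrm{Im}(\mathbf A_j^c)$ is the image of the class covariance of $\mathbf x_j$ and has dimension $r_j^c$. We omit $c$ when there is a single class.

The decoder knows the source parameters, the kernels, and the noise levels. With these fixed, define

$$\mathrm{MMSE}=\mathbb E\big[\|\mathbf x_1-\mathbb E[\mathbf x_1|\mathbf y]\|^2\big],\qquad \mathrm{MMSE}^\star=\inf_{\mathrm{tr}(\boldsymbol\Phi_2\boldsymbol\Phi_2^{\mathrm T})\le m_2}\mathrm{MMSE}. \tag{3}$$

Thus $\mathrm{MMSE}^\star$ is the error of the optimal kernel in [1, (9)], which may depend on $\boldsymbol\Phi_1$ and on the noise levels. Every $\boldsymbol\Phi_2$ with orthonormal rows is feasible in (3).

We make two assumptions, the second for mixtures only.

- **A1)** The entries of $\boldsymbol\Phi_1$ have a joint probability density function (pdf), and $\boldsymbol\Phi_1$ is independent of the source, its parameters, and the noise.
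- **A2)** The ranks are fixed, the subspaces $\mathcal V^c$ of different classes are drawn independently, and each $\mathcal V_2^c$ has a pdf on its Grassmann manifold.

Both follow from the hypotheses of [1]. The rotation invariance required there is defined as a symmetry of the joint pdf of the entries [1, footnote 4], and A1 keeps only the existence of that pdf. A2 is part of the subspace hypothesis of [1, Theorem 3], which also asks for pdfs of $\mathcal V^c$ and $\mathcal V_1^c$. The means, the class probabilities, and the covariances with the given images are arbitrary.

The densities enter through one fact. Let $\mathbf M\in\mathbb R^{m\times n}$ have rank $m$, and let $\mathcal U\subseteq\mathbb R^n$ be a subspace. If one of them is fixed and the other has a pdf, then almost surely

$$\dim(\mathbf M\,\mathcal U)=\min\{m,\dim\mathcal U\}. \tag{4}$$

To see this, let $\mathbf B$ be a basis matrix of $\mathcal U$. If $\mathcal U$ is random, absolute continuity lets us assume that it is uniform, and so take $\mathbf B$ standard Gaussian. In either case, some maximal minor of $\mathbf{MB}$ is a nonzero polynomial in the random factor, and is therefore almost surely nonzero.

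## III. MEASUREMENT BOUNDS FOR RELIABLE RECONSTRUCTION

Given $\boldsymbol\Phi_2$ and a subspace $\mathcal V\subseteq\mathbb R^{n_1+n_2}$, define

$$\mathcal Z(\mathcal V)=\{\mathbf v_1:\ \mathbf v\in\mathcal V,\ \boldsymbol\Phi_2\mathbf v_2=\mathbf 0\}. \tag{5}$$

This subspace consists of the changes in the signal that are possible within $\mathcal V$ without altering the side information measurements. The designed kernel has to make it small enough for the random kernel to resolve.

### A. Gaussian Sources

**Theorem 1** ([1, Theorem 1]): Let $\mathbf x$ be Gaussian and let A1 hold. Then, for almost every $\boldsymbol\Phi_1$,

$$\lim_{\sigma_1,\sigma_2\to0}\mathrm{MMSE}^\star=0\quad\Longleftrightarrow\quad m_1+m_2\ge r_1\ \text{ and }\ m_1\ge r-r_2. \tag{6}$$

If either inequality fails, there is a constant $\gamma>0$ such that $\mathrm{MMSE}\ge\gamma$ for all kernels of these sizes and all noise levels.

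*Proof:* Given in Appendix A. ∎

The two signals share $r_1+r_2-r$ independent linear forms. Each shared form that is measured on $\mathbf x_2$ removes one dimension of uncertainty about $\mathbf x_1$. The two inequalities in (6) correspond to running out of rows and running out of shared forms. The uniformity of $\gamma$ is useful because the optimal kernel can change as the noise decreases.

### B. GMM Sources

For a mixture, the rows are budgeted among the classes. The budget $t^c$ below is denoted by $m_2^{(i,k)}$ in [1].

**Theorem 2** ([1, Theorem 3]): Let $\mathbf x$ follow a GMM and let A1 and A2 hold. Let $t^c$ be integers with $0\le t^c\le r_1^c+r_2^c-r^c$ and $\sum_c t^c\le m_2$. Suppose that every class satisfies

$$m_1>\begin{cases} r_1^c-t^c, & \text{if } m_2\le r^c-r_1^c,\\[2pt] \min\{r^c-m_2,\ r_1^c-t^c\}, & \text{if } r^c-r_1^c<m_2\le r_2^c,\\[2pt] r^c-r_2^c, & \text{if } m_2>r_2^c. \end{cases} \tag{7}$$

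Then, with probability one over the class subspaces and $\boldsymbol\Phi_1$,

$$\lim_{\sigma_1,\sigma_2\to0}\mathrm{MMSE}^\star=0.$$

*Proof:* Given in Appendix B. ∎

The statement in [1] is the case $\sum_c t^c=m_2$. Whichever line of (7) applies to a class, that class satisfies

$$m_1>r_1^c-t^c\qquad\text{or}\qquad m_1>r^c-\min\{m_2,r_2^c\}. \tag{8}$$

A class that satisfies the first inequality needs only its $t^c$ shared forms, and further rows cannot hurt it. Any other class needs only a kernel in general position with respect to $\mathcal V_2^c$. We give such a class no dedicated rows, even if $t^c>0$. The kernel is then independent of $\mathcal V_2^c$, and general position is automatic.

For example, take two classes with $(r,r_1,r_2)$ equal to $(6,3,5)$ and $(4,4,4)$ and budgets $2$ and $1$, and let $m_1=2$ and $m_2=3$. Our kernel measures two shared forms of the first class and one further direction, all chosen without reference to the second class.

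This kernel differs in general from the one in [1, (24)–(25)], which spends every budget. Since the theorem concerns the optimum in (3), any feasible kernel can be used to prove it.

## IV. CONCLUSION

The Gaussian and GMM bounds of [1] follow from two estimates on the dimension of the subspace (5), together with a least-squares decoder. For mixtures with independently drawn subspaces, each class needs only one of the estimates. Designing the kernel for just the classes that need shared forms then removes the cross-class rank computation. The argument concerns the limit of the optimal MMSE. It does not address the rate of convergence or the performance of the particular mixture kernel of [1].

## APPENDIX A

### A. Two Lemmas

**Lemma 3** (Recovery): Fix the source parameters and $\boldsymbol\Phi_2$, and let A1 hold. Suppose that $\dim\mathcal Z(\mathcal V^c)<m_1$ for every class, or that there is a single class and $\dim\mathcal Z(\mathcal V)\le m_1$. Then, for almost every $\boldsymbol\Phi_1$, $\mathrm{MMSE}\to0$ as $\sigma_1,\sigma_2\to0$.

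*Proof:* The source lies in the closed set $\mathcal S=\bigcup_c(\boldsymbol\mu^c+\mathcal V^c)$.

*Without noise.* Fix $\mathbf x\in\mathcal S$ and put $\mathcal W^c=\mathcal V^c+\mathbb R(\mathbf x-\boldsymbol\mu^c)$. Adjoining one vector to a subspace raises the dimension of (5) by at most one, and with a single class $\mathcal W=\mathcal V$. Under either hypothesis, therefore, $\dim\mathcal Z(\mathcal W^c)\le m_1$. By (4), almost every $\boldsymbol\Phi_1$ is injective on each $\mathcal Z(\mathcal W^c)$.

If $\mathbf s\in\boldsymbol\mu^c+\mathcal V^c$ and $\boldsymbol\Phi\mathbf s=\boldsymbol\Phi\mathbf x$, then $\mathbf s-\mathbf x\in\mathcal W^c$, so $\mathbf s_1-\mathbf x_1\in\mathcal Z(\mathcal W^c)\cap\mathrm{Null}(\boldsymbol\Phi_1)$. Hence, for almost every $\boldsymbol\Phi_1$,

$$\mathbf s\in\mathcal S,\quad \boldsymbol\Phi\mathbf s=\boldsymbol\Phi\mathbf x\quad\Longrightarrow\quad\mathbf s_1=\mathbf x_1. \tag{9}$$

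The pairs $(\mathbf x,\boldsymbol\Phi_1)$ that violate (9) form a Borel set, being the projection of a σ-compact set of triples $(\mathbf s,\mathbf x,\boldsymbol\Phi_1)$. By Fubini's theorem, almost every $\boldsymbol\Phi_1$ satisfies (9) for almost every source realization $\mathbf x$. Fix such a $\boldsymbol\Phi_1$.

*With noise.* The point

$$\boldsymbol\mu^c+\mathbf A^c(\boldsymbol\Phi\mathbf A^c)^\dagger(\mathbf y-\boldsymbol\Phi\boldsymbol\mu^c) \tag{10}$$

minimizes $\|\mathbf y-\boldsymbol\Phi\mathbf s\|$ over $\mathbf s\in\boldsymbol\mu^c+\mathcal V^c$. Let $\hat{\mathbf s}$ be the point (10) with the smallest residual, breaking ties by a fixed order of the classes. For $\sigma_1,\sigma_2\le1$ and some constant $L$,

$$\|\mathbf y-\boldsymbol\Phi\hat{\mathbf s}\|\le\|\mathbf w\|,\qquad \|\hat{\mathbf s}\|\le L(1+\|\mathbf x\|+\|\mathbf e\|). \tag{11}$$

The first bound holds because $\mathbf x\in\mathcal S$. The second holds because (10) is a finite family of affine functions of $\mathbf y$.

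Hold $\mathbf x$ and $\mathbf e$ fixed and let $(\sigma_1,\sigma_2)\to(0,0)$ along any sequence. By (11), $\hat{\mathbf s}$ stays bounded, and each of its limit points $\mathbf s\in\mathcal S$ satisfies $\boldsymbol\Phi\mathbf s=\boldsymbol\Phi\mathbf x$. So (9) gives $\hat{\mathbf s}_1\to\mathbf x_1$ almost surely. The second bound in (11) is square integrable, and dominated convergence yields

$$\mathrm{MMSE}\le\mathbb E\big[\|\hat{\mathbf s}_1-\mathbf x_1\|^2\big]\to0. \qquad ∎$$

**Lemma 4** (Dimension counts): Let $\mathcal V\subseteq\mathbb R^{n_1+n_2}$ be a subspace, and let $r$, $r_1$, $r_2$ be the dimensions of $\mathcal V$, $\mathcal V_1$, $\mathcal V_2$.

(a) Every $\boldsymbol\Phi_2$ satisfies $\dim\mathcal Z(\mathcal V)\le r-\dim(\boldsymbol\Phi_2\mathcal V_2)$.

(b) For each integer $0\le t\le r_1+r_2-r$ there is a matrix $\mathbf Q\in\mathbb R^{t\times n_2}$, depending only on $\mathcal V$ and $t$, such that $\dim\mathcal Z(\mathcal V)\le r_1-t$ whenever the row space of $\boldsymbol\Phi_2$ contains the rows of $\mathbf Q$.

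*Proof:* (a) The map $\mathbf v\mapsto\boldsymbol\Phi_2\mathbf v_2$ on $\mathcal V$ has a null space of dimension $r-\dim(\boldsymbol\Phi_2\mathcal V_2)$, and $\mathcal Z(\mathcal V)$ is a projection of that null space.

(b) The linear forms on $\mathcal V$ that depend only on $\mathbf v_j$ make up an $r_j$-dimensional subspace of the $r$-dimensional dual of $\mathcal V$. The subspaces for $j=1$ and $j=2$ meet in dimension at least $r_1+r_2-r$. Choose $t$ independent forms in the intersection. They give matrices $\mathbf P$ and $\mathbf Q$, each with $t$ rows, such that

$$\mathbf P\mathbf v_1=\mathbf Q\mathbf v_2\ \text{ for all }\mathbf v\in\mathcal V,\qquad \dim(\mathbf P\mathcal V_1)=t.$$

If $\mathbf v\in\mathcal V$ and $\boldsymbol\Phi_2\mathbf v_2=\mathbf 0$, then $\mathbf P\mathbf v_1=\mathbf Q\mathbf v_2=\mathbf 0$. Thus $\mathcal Z(\mathcal V)$ lies in $\mathcal V_1\cap\mathrm{Null}(\mathbf P)$, which has dimension $r_1-t$. ∎

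### B. Proof of Theorem 1

*Sufficiency.* Apply Lemma 4(b) with $t=\min\{m_2,\ r_1+r_2-r\}$. Since $t\le m_2\le n_2$, we can choose $\boldsymbol\Phi_2$ with $m_2$ orthonormal rows whose span contains the rows of $\mathbf Q$. Then

$$\dim\mathcal Z(\mathcal V)\le r_1-t=\max\{r_1-m_2,\ r-r_2\}\le m_1.$$

Lemma 3 gives $\mathrm{MMSE}^\star\le\mathrm{MMSE}\to0$.

*Necessity.* In the representation (2), choose a subspace $\mathcal H\subseteq\mathbb R^r$ according to which inequality fails.

- If $m_1+m_2<r_1$, take $\mathcal H=\mathrm{Null}(\mathbf A_1)^\perp$. It has dimension $r_1$, and $\boldsymbol\Phi\mathbf A\mathbf u=\mathbf 0$ imposes $m_1+m_2$ equations on it.
- Otherwise $m_1<r-r_2$, and we take $\mathcal H=\mathrm{Null}(\mathbf A_2)$. It has dimension $r-r_2$, and $\boldsymbol\Phi\mathbf A\mathbf u=\mathbf 0$ imposes only $m_1$ equations on it.

In both cases, for any kernels, $\mathcal H$ contains a unit vector $\mathbf u$ with $\boldsymbol\Phi\mathbf A\mathbf u=\mathbf 0$. Also, $\mathbf A_1$ is injective on $\mathcal H$, in the second case because $\mathbf A$ is injective. The constant

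$$\gamma=\min\{\|\mathbf A_1\mathbf h\|^2:\ \mathbf h\in\mathcal H,\ \|\mathbf h\|=1\}$$

is therefore positive, and it does not depend on the kernels or the noise.

Write $\mathbf g=\xi\mathbf u+\mathbf g'$ with $\xi=\mathbf u^{\mathrm T}\mathbf g$. Then $\xi\sim\mathcal N(0,1)$ is independent of $(\mathbf g',\mathbf e)$, and $\mathbf y$ is a function of $(\mathbf g',\mathbf e)$. So the error $\mathbf x_1-\mathbb E[\mathbf x_1|\mathbf y]$ is the sum of the centered vector $\xi\mathbf A_1\mathbf u$ and a vector independent of $\xi$. Hence $\mathrm{MMSE}\ge\|\mathbf A_1\mathbf u\|^2\ge\gamma$ for all kernels, and so $\mathrm{MMSE}^\star\ge\gamma$. ∎

## APPENDIX B

### A. Proof of Theorem 2

Let $\mathcal D=\{c:\ m_1>r_1^c-t^c\}$. This set is not random, because the ranks and budgets are fixed. For each $c\in\mathcal D$, let $\mathbf Q^c$ be the matrix that Lemma 4(b) assigns to $\mathcal V^c$ and $t^c$.

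These matrices have at most $m_2$ rows in total. Choose $\boldsymbol\Phi_2$ with $m_2$ orthonormal rows whose span contains all of those rows. We make every choice by Gaussian elimination and Gram–Schmidt in a fixed order, completing with standard basis vectors, so that $\boldsymbol\Phi_2$ is a measurable function of $(\mathcal V^c)_{c\in\mathcal D}$ alone.

If $c\in\mathcal D$, Lemma 4(b) gives

$$\dim\mathcal Z(\mathcal V^c)\le r_1^c-t^c<m_1.$$

If $c\notin\mathcal D$, then by A2 the subspace $\mathcal V_2^c$ has a pdf and is independent of $\boldsymbol\Phi_2$. Apply (4) conditionally on $\boldsymbol\Phi_2$. Lemma 4(a) and (8) then give, almost surely,

$$\dim\mathcal Z(\mathcal V^c)\le r^c-\min\{m_2,r_2^c\}<m_1.$$

Thus, for almost every draw of the subspaces, the feasible kernel $\boldsymbol\Phi_2$ satisfies the hypothesis of Lemma 3. Since $\boldsymbol\Phi_1$ is independent of the source parameters, $\mathrm{MMSE}^\star\le\mathrm{MMSE}\to0$ for almost every $\boldsymbol\Phi_1$. ∎
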